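# Local minimax rates for approximately sparse topic models

Claude

*Autonomous unpublished manuscript*

## Abstract

A topic model describes $n$ documents of $N$ words through a $p\times K$ word-topic matrix $A$ and a $K\times n$ topic-document matrix $W$. Bing, Bunea and Wegkamp showed that, given frequent anchor words and a well-conditioned $W$, the optimal $\ell_1$ error for $A$ is $K\sqrt{\|A\|_0/(nN)}$ up to a logarithm. This is also the rate when the topic of every word is observed.

We determine how far this result can be refined, and find that the agreement with the labelled problem does not survive. We identify the local minimax rate at each matrix $A$ with frequent anchor words. It can exceed the labelled rate by a factor of order $\sqrt K$. One tuning-free estimator attains it for all such $A$ within a factor of order $\sqrt{\log(eK)}$, and this factor is necessary.

For topics in $\ell_q$ balls we obtain the minimax rate up to absolute constants. As the number of topics grows, its exponent falls from $\min\{1/2,1-q\}$ to $(1-q)/(2-q)$. The same result gives the exact dependence on the document length and on the smallest eigenvalue of $WW^\top$.

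## 1 Introduction

Topic models summarize a large corpus by a collection of distributions over words. In the formulation of Hofmann (1999), we observe independent frequency vectors $X_1,\dots,X_n\in\mathbb R^p$ with

$$NX_i\sim \mathrm{Multinomial}_p(N,\Pi_i),\qquad \Pi=(\Pi_1,\dots,\Pi_n)=AW. \tag{1}$$

The columns of $A\in\mathbb R^{p\times K}$ and of $W=(W_1,\dots,W_n)\in\mathbb R^{K\times n}$ are probability vectors. Both matrices are unknown, and the target is $A$.

The factorization in (1) need not be unique. A standard remedy is to require anchor words, each of which occurs in a single topic (Donoho and Stodden, 2003; Arora et al., 2012, 2013).

**Assumption 1 (anchor words).** We are given nonempty sets $L_1,\dots,L_K\subset[p]$ such that $A_{jk}>0$ and $A_{jl}=0$ whenever $j\in L_k$ and $l\ne k$. We write $\delta_k=\sum_{j\in L_k}A_{jk}$.

Let $C=n^{-1}WW^\top$, and let $\pi_k=n^{-1}\sum_iW_{ki}$ be the frequency of topic $k$.

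**Assumption 2.** For some $\lambda>0$ and $r\ge1$, the matrix $W$ belongs to
$$\mathcal W(\lambda,r)=\{W:\ \lambda_{\min}(C)\ge\lambda,\ \max\nolimits_k\pi_k\le r\lambda\}.$$

An important case is $\mathcal W_\kappa=\mathcal W(\kappa/K,4/\kappa)$. Here no topic has frequency above $4/K$, and a small $\kappa$ allows strongly correlated topics.

Optimal rates for dense $A$ are due to Ke and Wang (2024a,b) for fixed $K$, and to Bing et al. (2020a) for growing $K$. Our starting point is Bing, Bunea and Wegkamp (2020b), henceforth BBW. They proved a lower bound of order

$$K\sqrt{\|A\|_0/(nN)} \tag{2}$$

for the loss $\|\widehat A-A\|_1$. Their estimator attains (2) within a factor $\sqrt{\log(n\vee p)}$ when topics are balanced, $\lambda_{\min}(C)\asymp1/K$, and the given anchor words are frequent.

Among later works, Wu et al. (2023) also treat exact sparsity. Tran et al. (2023) give upper bounds for topics in weak $\ell_q$ balls, with $K$ fixed. Nguyen and Ho (2026) study nearly coinciding topics, with $K$ and $p$ fixed.

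Three questions remain when $K$ is large. First, $\|A\|_0$ ignores the sizes of the entries, and the fitted matrices underlying BBW's semi-synthetic experiments have many tiny entries but no zeros. What should replace it? Second, BBW prove their lower bound with known single-topic documents, in which every word carries its topic label. So (2) says that mixing topics costs nothing in rate. Does this persist under approximate sparsity? Third, their upper bound grows like $1/\kappa$ and with topic imbalance, while their lower bound involves neither. What is the true dependence?

### 1.1 Our contributions

**The local minimax rate.** We introduce a functional $\Psi_r(A,m)$ in (3). Theorem 1 shows that it bounds the minimax risk from below in a neighbourhood of each $A$. Corollary 6 gives a matching upper bound when anchor words are frequent. The functional is at most of order (2) in BBW's setting, and it can be arbitrarily smaller.

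**The price of adaptation.** Theorem 4 shows that a single estimator attains the local rate within a factor of order $\sqrt{\log(eK)}$, for any dictionary size. Theorem 3 shows that no estimator has a factor of smaller order.

**New rates under $\ell_q$ sparsity.** Theorems 2 and 5 determine the minimax rate when $\sum_jA_{jk}^q\le s^{1-q}$ for every $k$. Let $m$ be the effective number of words per topic, and suppose $x=s/m\le1$. The error per topic is as follows.

| | $0\le q\le 1/2$ | $1/2<q<1$ |
|---|---|---|
| labelled words | $x^{1/2}$ | $x^{1-q}$ |
| mixed documents, $K\le x^{-q/(2-q)}$ | $(Kx)^{1/2}$ | $(K^{1/q-1}x)^{1-q}$ |
| mixed documents, $K\ge x^{-q/(2-q)}$ | $x^{(1-q)/(2-q)}$ | $x^{(1-q)/(2-q)}$ |

With many topics, mixing therefore changes the exponent for every $q\in(0,1)$. Exact sparsity is the only exception.

**Sharp dependence on topic correlation.** Over $\mathcal W_\kappa$ the effective number of words is $m=(nN\kappa/K)\min\{1,N\kappa\}$. For exact sparsity, BBW's factor $1/\kappa$ can thus be improved to $\kappa^{-1/2}\{1+1/(N\kappa)\}^{1/2}$, and no further.

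### 1.2 Notation

For a matrix, $\|\cdot\|_1$ is the sum of the absolute entries and $\|\cdot\|_0$ is the number of nonzero entries. The Euclidean norm and the operator norm are both written $\|\cdot\|$. Rows $A_{j\cdot}$ are treated as column vectors. We use $0^0=0$ and $\Lambda=\log(eK)$, and we assume $n\ge K\ge2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The minimax risk is
$$R(\mathcal A,\mathcal W)=\inf_{\widehat A}\ \sup_{A\in\mathcal A,\,W\in\mathcal W}\mathbb E\|\widehat A-A\|_1 .$$
Estimators may use the anchor sets, which fix the order of the topics.

## 2 Minimax lower bounds

### 2.1 A lower bound at each matrix

Let $\mathcal P_r$ be the set of nonnegative $K\times K$ matrices with column sums at most $1$ and row sums at most $r$. Define

$$\Psi_r(A,m)=\max_{P\in\mathcal P_r}\ \sum_{j=1}^p\sum_{k=1}^K\min\Big\{A_{jk},\ \sqrt{(AP)_{jk}/m}\Big\}. \tag{3}$$

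This is the maximum of a concave function over a polytope. Column $k$ of $P$ describes the topics that accompany topic $k$ in documents. Their use of word $j$ adds noise to the estimate of $A_{jk}$.

Let $\mathcal N(A)$ be the set of word-topic matrices $A'$ with $|A'_{jk}-A_{jk}|\le A_{jk}/2$ for all $j,k$. Such neighbourhoods follow the hyperrectangle approach of Donoho et al. (1990).

**Theorem 1.** *Suppose that $4\lambda\le 1/K\le r\lambda/4$ and $n\lambda\ge1$. For every $A$ with entries at most $3/4$, there is $W\in\mathcal W(\lambda,r)$ such that*
$$R(\mathcal N(A),\{W\})\gtrsim\Psi_r(A,nN\lambda).$$

**Remark 1.** Taking $P=I$ in the sum in (3) gives
$$\Psi^0(A,m)=\sum_{j,k}\min\{A_{jk},\sqrt{A_{jk}/m}\}.$$
Empirical frequencies have risk $\lesssim\Psi^0(A,m)$ when each topic has $m$ labelled words; see Berend and Kontorovich (2013). For every set $S$ of entries,

$$\Psi^0(A,m)\le\Psi_r(A,m)\le\min\Big\{\sqrt{rK}\,\Psi^0(A,m),\ \sum_{(j,k)\notin S}A_{jk}+\sqrt{K|S|/m}\Big\}. \tag{4}$$

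With $S=\mathrm{supp}(A)$ and $m\asymp nN/K$, the last expression has order (2).

**Remark 2.** The factor $\sqrt K$ in (4) is attained. Let $m\ge K^3$, $b=(Km)^{-1/2}$ and
$$A=\begin{pmatrix}\tfrac12 I_K\\ (\tfrac12-Kb)I_K+b\mathbf 1\mathbf 1^\top\end{pmatrix}.$$
Then $\Psi^0(A,m)\le3K/\sqrt m$. The choice $P=\mathbf 1\mathbf 1^\top/K$ gives $\Psi_r(A,m)\ge K(K-1)/\sqrt{2Km}$. The small entries are easy to estimate from labelled words. In mixed documents, each is masked by the large entry in its row.

### 2.2 Topics in $\ell_q$ balls

Let $\mathcal A_*$ consist of the matrices that satisfy Assumption 1 with $L_k=\{k\}$ and $A_{kk}\ge1/4$ for all $k$. For $0\le q<1$, put $\bar q=\max\{q,1/2\}$ and define
$$\mathcal A_q(s)=\Big\{A\in\mathcal A_*:\ \max_k\sum_jA_{jk}^q\le s^{1-q}\Big\},$$

$$\phi_q(x)=\min\Big\{1,\ x^{\frac{1-q}{2-q}},\ \big(K^{1/\bar q-1}x\big)^{1-\bar q}\Big\},\qquad m_\kappa=\frac{nN\kappa}{K}\min\{1,N\kappa\}. \tag{5}$$

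A uniform distribution on $s$ words meets the $\ell_q$ constraint with equality. Thus $s$ is the effective support size of a topic.

**Theorem 2.** *Let $0\le q<1$, $s^{1-q}\ge5$, $0<\kappa\le1/32$ and $p\ge K+s+nN$. Then*
$$R(\mathcal A_q(s),\mathcal W_\kappa)\gtrsim K\phi_q(s/m_\kappa).$$
*The bound holds even if all topics have frequency exactly $1/K$.*

The factor $\min\{1,N\kappa\}$ comes from treating $W$ as unknown.

### 2.3 The price of adaptation

The neighbourhood $\mathcal N(A)$ reveals the approximate size of every entry. Not knowing these sizes has a cost, as in the Gaussian oracle inequalities of Donoho and Johnstone (1994). Here the cost depends on $K$ alone.

**Theorem 3.** *Let $nN\ge4K^3$ and $p\ge9K^{3/2}$. There is $W\in\mathcal W_{1/32}$ such that, for every $r\ge1$,*
$$\inf_{\widehat A}\ \sup_{A\in\mathcal A_*}\ \frac{\mathbb E\|\widehat A-A\|_1}{\Psi_r(A,nN/K)}\gtrsim\sqrt{\log(eK)}.$$

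## 3 Estimation of $A$

### 3.1 The noise-free case

Put $\Delta=\mathrm{diag}(\delta_1,\dots,\delta_K)$ and $B=A\Delta^{-1}$. Summing $\Pi_i$ over each anchor set gives the vector $\Delta W_i$, and
$$\Pi_{ji}=(\Delta W_i)^\top B_{j\cdot}.$$
For any weights $\omega_i\in\mathbb R^K$, the row $B_{j\cdot}$ is therefore a fixed point of
$$b\mapsto b+\sum_i\omega_i\{\Pi_{ji}-(\Delta W_i)^\top b\}.$$
This map is a contraction when $\sum_i\omega_i(\Delta W_i)^\top$ is close to the identity. Normalizing the columns of $B$ returns $A$.

### 3.2 The noisy case

Let $N\ge3$. Order the words of each document at random, and form three disjoint blocks of $N'=\lfloor N/3\rfloor$ words. We call an occurrence of a word a token. Let $\mathcal T_h$ be the set of tokens in the $h$th blocks of all documents.

For a token $t$, let $i(t)$ be its document and let $y_{jt}$ indicate that it equals word $j$. Define $z_t\in\mathbb R^K$ by $z_{tk}=\sum_{j\in L_k}y_{jt}$. Let $Z_i$ be the average of $z_t$ over the first block of document $i$, and set

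$$\widehat G=\sum_{t\in\mathcal T_2}Z_{i(t)}z_t^\top,\qquad \omega_t=\widehat G^{-1}Z_{i(t)}\quad(t\in\mathcal T_3). \tag{6}$$

From now on, sums and maxima over $t$ run over $\mathcal T_3$ unless stated otherwise. For each word $j$, define $F_j:\mathbb R_+^K\to\mathbb R_+^K$ by

$$F_j(b)_k=\Big[b_k+\sum_t\omega_{tk}(y_{jt}-z_t^\top b)-\tau_{jk}(b)\Big]_+ . \tag{7}$$

We use two thresholds. The *adaptive threshold* is

$$\tau_{jk}(b)=3\Big\{\Lambda\sum_t\omega_{tk}^2(y_{jt}-z_t^\top b)^2\Big\}^{1/2}+9\Lambda\Big\{(1\vee\|b\|_\infty)\max_t|\omega_{tk}|+\frac{\sum_t\omega_{tk}^2}{\sum_t\omega_{tk}}\Big\}. \tag{8}$$

The *constant threshold* at level $\theta\ge0$ is

$$\tau_{jk}(b)=\theta\sum_t\omega_{tk}. \tag{9}$$

The sum in (9) estimates $1/\delta_k$, so $\theta$ is on the scale of $A$.

**Algorithm 1.**

1. Compute the weights (6).
2. For each $j$, iterate $F_j$ from $b=0$, and let $\widehat B_{j\cdot}$ be the limit.
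3. Normalize the columns of $\widehat B$ to obtain $\widehat A$. Replace a zero column by any probability vector.

If step 1 or 2 is undefined, return a fixed word-topic matrix. Under the conditions of Section 4, the iterations converge geometrically with probability at least $1-1/(nN)$.

### 3.3 Comparison with existing methods

Recovering a rescaled $A$ from co-occurrences with anchor words goes back to Arora et al. (2012), and is the approach of Bing et al. (2020a). BBW obtain sparsity by fitting each row over a simplex. Their analysis passes through the Euclidean error of the row, which does not record how noise is distributed among its entries. The bound (3) requires this information.

The iteration (7) is a form of iterative soft thresholding (Daubechies et al., 2004). Variance-based thresholds for count data appear in Reynaud-Bouret and Rivoirard (2010) and Hunt et al. (2019). Gautier and Tsybakov (2011) use residual-dependent tuning with instrumental variables. Li and Raskutti (2018) treat $\ell_q$ sparsity in Poisson inverse problems, with Euclidean loss and a known, nearly flat design.

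## 4 Upper bounds

Let $0<\delta\le\min_k\delta_k$. For a sufficiently large absolute constant $c_0$, we assume

$$N\ge3,\qquad nN\delta\lambda\ge c_0\,rK\log(nN),\qquad\text{and either }\ \delta\ge\tfrac14\ \text{ or }\ N\delta\ge c_0\log(nN). \tag{10}$$

Define

$$m=nN\lambda\min\{1,N\delta/r\},\qquad \rho_j=1\vee\max_k(A_{jk}/\delta_k). \tag{11}$$

Let $\Psi_r^\rho$ denote (3) with $\rho_j(AP)_{jk}$ in place of $(AP)_{jk}$. It has the same order as $\Psi_r$ when no word is much more probable in a topic than that topic's anchor words combined.

**Theorem 4.** *Under Assumptions 1 and 2 and condition (10), Algorithm 1 with threshold (8) satisfies*
$$\mathbb E\|\widehat A-A\|_1\lesssim\Psi_r^\rho(A,m/\Lambda)\le\sqrt{\log(eK)}\ \Psi_r^\rho(A,m).$$

**Theorem 5.** *Under the same conditions, suppose that $\max_j\rho_j\le4$ and $\max_k\sum_jA_{jk}^q\le s^{1-q}$, where $0\le q<1$. Algorithm 1 with threshold (9) and $\theta=s^{-1}\phi_q(s/m)^{1/(1-q)}$ satisfies*
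$$\mathbb E\|\widehat A-A\|_1\lesssim K\phi_q(s/m).$$

Together with Section 2, these results give three matching pairs of bounds. Below, $c_1$ is a sufficiently large absolute constant.

**Corollary 6 (optimal rates).**

*(a) Assume the conditions of Theorem 1, Assumption 1 and (10). If $\min_k\delta_k\ge2\delta$, $N\delta\gtrsim r$ and $\max_j\rho_j\le4$, then*
$$R(\mathcal N(A),\mathcal W(\lambda,r))\asymp\Psi_r(A,nN\lambda).$$

*(b) Assume the conditions of Theorem 3, $N\ge3$ and $nN\ge c_1K^2\log(nN)$. With $r=128$, the value for $\mathcal W_{1/32}$,*
$$\inf_{\widehat A}\ \sup_{A\in\mathcal A_*,\,W\in\mathcal W_{1/32}}\frac{\mathbb E\|\widehat A-A\|_1}{\Psi_r(A,nN/K)}\asymp\sqrt{\log(eK)}.$$

*(c) Assume the conditions of Theorem 2, $N\ge3$ and $nN\kappa^2\ge c_1K^2\log(nN)$. Then*
$$R(\mathcal A_q(s),\mathcal W_\kappa)\asymp K\,\phi_q\!\left(\frac{Ks}{nN\kappa}\Big(1+\frac1{N\kappa}\Big)\right).$$

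**Remark 3 (comparison with BBW).** Write $\kappa=K\lambda_{\min}(C)$, $\overline\gamma=K\max_k\pi_k$ and $\underline\gamma=K\min_k\pi_k$. Take $\lambda=\kappa/K$, $r=\overline\gamma/\kappa$ and $\delta=\min_k\delta_k$.

1. When $N\delta\ge r$, Theorem 4 and the Cauchy–Schwarz inequality give
$$\mathbb E\|\widehat A-A\|_1\lesssim\frac K{\sqrt\kappa}\sqrt{\frac{\log(eK)\sum_j\rho_j\|A_{j\cdot}\|_0}{nN}}.$$
In BBW's notation, the sum is at most $\|A\|_0+\widetilde s_J$. The corresponding term of their Theorem 2 has the factor $\overline\gamma^2/(\underline\gamma^{3/2}\kappa)$ in place of $\kappa^{-1/2}$. For exact sparsity and long documents, topic imbalance thus matters only through $\lambda_{\min}(C)$.

2. The middle condition in (10) reads $nN\delta\lambda^2\ge c_0\overline\gamma\log(nN)$. It follows from the eigenvalue condition under which BBW omit their ridge penalty. The last condition follows from their lower bound on anchor frequencies. In both comparisons, $\log(nN)$ replaces their $\log(n\vee p)$.

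3. BBW note that thresholding would call for a separate level in each row. Theorem 5 shows that, inside the iteration (7), one level suffices for the minimax rate. Theorem 4 uses separate levels, all computed from the data.

## 5 Conclusion

Given frequent anchor words, the local difficulty of estimating $A$ is measured by $\Psi_r$, and adapting to it costs a factor of order $\sqrt{\log(eK)}$. Single-topic documents are least favourable over exactly sparse classes with well-conditioned $W$. Under $\ell_q$ sparsity with $q>0$ and many topics, mixed documents are polynomially harder.

The results have three limits. As in BBW's analysis, the anchor sets are given. We do not show that condition (10) or the factors $\rho_j$ are necessary. When $N\delta\ll r$, our bounds match over $\ell_q$ balls, but we do not identify the local rate at each $A$.

## Appendix A: Proofs

### A.1 Preliminary facts

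The function $x\mapsto\min\{x,\sqrt{x/m}\}$ is increasing and concave, and vanishes at zero. Hence it is subadditive. Since $I\in\mathcal P_r$,

$$\Psi_r(A,m)\ge\Psi^0(A,m)\ge K\min\{1,m^{-1/2}\}. \tag{12}$$

For $P\in\mathcal P_r$ we have $\sum_k(AP)_{jk}\le r\|A_{j\cdot}\|_1$. So row $j$ contributes at most $\min\{\|A_{j\cdot}\|_1,\sqrt{rK\|A_{j\cdot}\|_1/m}\}$ to (3). Subadditivity gives the first upper bound in (4). The second follows from Cauchy–Schwarz and $\sum_{j,k}(AP)_{jk}\le K$.

We use $\mathrm{KL}\le\chi^2$ throughout, together with the following form of Assouad's lemma (Tsybakov, 2009, Chapter 2).

**Lemma 7.** *Let $A^\sigma=A^0+\sum_u\sigma_uD_u$, where $\sigma_u\in\{-1,1\}$ and the matrices $D_u$ have disjoint supports. Suppose $\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le1/2$ whenever $\sigma,\sigma'$ differ in one coordinate. Then every estimator satisfies $\max_\sigma\mathbb E_\sigma\|\widehat A-A^\sigma\|_1\ge\frac12\sum_u\|D_u\|_1$.*

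*Proof.* Fix all signs except $\sigma_u$. The two losses on the support of $D_u$ sum to at least $2\|D_u\|_1$. By Pinsker's inequality, the two laws are within $1/2$ in total variation. Their average risk on this support is therefore at least $\|D_u\|_1/2$. Average over the other signs and sum over $u$. ∎

### A.2 Proof of Theorem 1

Put $m=nN\lambda$. We perturb half of the topics and use the others to generate noise.

**Choice of topics.** Let $P\in\mathcal P_r$ be the average of $I$ and a maximizer in (3). Then $P_{kk}\ge1/2$, and the sum in (3) at $P$ is at least $\Psi_r(A,m)/\sqrt2$. For $U\subset[K]$ and $k\in U$, set
$$y_{jk}=A_{jk}P_{kk}+\sum_{l\notin U}A_{jl}P_{lk},\qquad \epsilon_{jk}=\min\{A_{jk},\sqrt{y_{jk}/m}\}.$$
We have $y_{jk}\le(AP)_{jk}$. When $(AP)_{jk}>0$, it follows that
$$\epsilon_{jk}\ge\frac{y_{jk}}{(AP)_{jk}}\min\{A_{jk},\sqrt{(AP)_{jk}/m}\}.$$

Draw $U$ uniformly among sets of size $\lfloor K/2\rfloor$. Then $\mathbb P(k\in U)\ge1/3$, and $\mathbb P(l\notin U\mid k\in U)\ge1/2$ for $l\ne k$. Taking expectations, we can fix $U$ with

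$$\sum_{k\in U}\sum_j\epsilon_{jk}\ge\frac{\Psi_r(A,m)}{6\sqrt2}. \tag{13}$$

**Choice of documents.** Let $r_l\le r$ be the $l$th row sum of $P$, so that $\sum_lr_l\le K$. For $k\in U$, let $w_k$ put weight $P_{lk}/20$ on each $l\notin U$, and the remaining weight, at least $19/20$, on $k$.

Take $\lceil3n\lambda\rceil\le4n\lambda$ documents equal to $w_k$ for each $k\in U$. Take $\lceil n\lambda(1+r_l/100)\rceil$ documents equal to $e_l$ for each $l\notin U$. This uses at most $4nK\lambda\le n$ documents. Distribute the rest as evenly as possible among the vectors $e_l$, $l\notin U$.

For $k\in U$ we have $\pi_k\le4\lambda\le r\lambda$. For $l\notin U$,
$$\pi_l\le\lambda\Big(2+\frac r{100}\Big)+\Big(\frac2K+\lambda\Big)+\frac{4r\lambda}{20}\le r\lambda .$$
For $x\in\mathbb R^K$ and $k\in U$, Cauchy–Schwarz gives
$$x_k^2\le3(x^\top w_k)^2+\frac1{100}\sum_{l\notin U}P_{lk}x_l^2.$$
Consequently,
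$$\lambda\|x\|^2\le3\lambda\sum_{k\in U}(x^\top w_k)^2+\lambda\sum_{l\notin U}\Big(1+\frac{r_l}{100}\Big)x_l^2\le x^\top Cx .$$
Thus $W\in\mathcal W(\lambda,r)$.

**Choice of hypotheses.** Fix $k\in U$, and let $j^*$ maximize $\epsilon_{jk}$. Since $A_{jk}/2\le y_{jk}\le1$ and $A_{j^*k}\le3/4$, subadditivity gives
$$\sum_{j\ne j^*}\epsilon_{jk}\ge\min\{1/4,(8m)^{-1/2}\}\ge\epsilon_{j^*k}/4 .$$
Sort the words by decreasing $\epsilon_{jk}$, and pair the first with the second, the third with the fourth, and so on. Give each pair $(j,j')$ the amplitude $\epsilon=\min\{\epsilon_{jk},\epsilon_{j'k}\}$. The amplitudes sum to at least
$$\frac12\sum_{j\ne j^*}\epsilon_{jk}\ge\frac1{10}\sum_j\epsilon_{jk}.$$

For each pair with $\epsilon>0$, take the perturbation $D=(\epsilon/60)(e_j-e_{j'})e_k^\top$. Do this for all $k\in U$, with $A^0=A$. Every resulting $A^\sigma$ lies in $\mathcal N(A)$.

Changing one sign in column $k$ affects only documents equal to $w_k$, which contain at most $4m$ tokens. In these documents two word probabilities change, each by at most $\epsilon/30$. Both probabilities are at least $m\epsilon^2/40$, because $(A^\sigma w_k)_j\ge y_{jk}/40$. Hence
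$$\mathrm{KL}\le4m\cdot2\cdot\frac{(\epsilon/30)^2}{m\epsilon^2/40}<\frac12 .$$
Lemma 7 and (13) finish the proof. ∎

### A.3 Proof of Theorem 2

The factor $\min\{1,N\kappa\}$ comes from the next lemma. Its proof is a standard orthogonal expansion of a symmetric mixture.

**Lemma 8.** *Let $\mu$ be a probability vector. Let $\psi,\psi'$ have mean zero under $\mu$ and absolute value at most $\beta\le1/2$. Put*
$$\mathbb Q_\psi=\frac12\sum_{z=\pm1}\{(1+z\psi)\mu\}^{\otimes N}\otimes\{(1-z\psi)\mu\}^{\otimes N}.$$
*Then $\mathrm{KL}(\mathbb Q_{\psi'},\mathbb Q_\psi)\le36N\min\{1,N\beta^2\}\,\|\psi-\psi'\|_{L_2(\mu)}^2$.*

*Proof.* Write $d=\|\psi-\psi'\|_{L_2(\mu)}$. Convexity and $1\pm\psi\ge1/2$ give $\mathrm{KL}\le4Nd^2$. This suffices if $N\beta^2>1/2$.

Suppose $N\beta^2\le1/2$. Let $\varsigma_t=1$ for $t\le N$ and $\varsigma_t=-1$ for $t>N$. The density of $\mathbb Q_\psi$ relative to $\mu^{\otimes2N}$ is
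$$f_\psi(x)=\frac12\sum_{z=\pm1}\prod_{t=1}^{2N}\{1+z\varsigma_t\psi(x_t)\}=\sum_{\substack{S\subset[2N]\\|S|\text{ even}}}\ \prod_{t\in S}\varsigma_t\psi(x_t).$$
The arithmetic-geometric mean inequality gives $f_\psi\ge(1-\beta^2)^N\ge1/2$.

The terms of $f_\psi-f_{\psi'}$ indexed by different sets $S$ are orthogonal. By telescoping, a term with $|S|=u$ has norm at most $u\beta^{u-1}d$. Therefore
$$\chi^2\le2\sum_{u\ge2}\frac{(2N)^u}{u!}u^2\beta^{2u-2}d^2\le8N^2\beta^2d^2\sum_{u\ge2}\frac{u^2}{u!}\le36N^2\beta^2d^2 .\qquad∎$$

We now prove the theorem. Write $m=m_\kappa$.

**Choice of documents.** Let
$$w_k=\frac12e_k+\frac1{2K}\mathbf 1,\qquad \eta=\sqrt{\kappa/2}\le\frac18,\qquad n_0=\lfloor n/K\rfloor .$$
Group the topics into $\lfloor K/2\rfloor$ disjoint pairs. For each pair $(k,k')$, put $\bar w=(w_k+w_{k'})/2$ and take $n_0$ couples of documents
$$\bar w+z\eta(e_k-e_{k'}),\qquad \bar w-z\eta(e_k-e_{k'}).$$
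Each couple has its own independent uniform sign $z$. If a topic $k$ is unpaired, take $n_0$ documents equal to $w_k$. All remaining documents equal $\mathbf 1/K$.

For every choice of signs, $\pi_k=1/K$. To bound the smallest eigenvalue, fix $x\in\mathbb R^K$ and put $y_k=x^\top w_k$, so that $\|y\|\ge\|x\|/2$. A couple contributes
$$\tfrac12(y_k+y_{k'})^2+8\eta^2(y_k-y_{k'})^2\ge16\eta^2(y_k^2+y_{k'}^2)$$
to $nx^\top Cx$, and a document equal to $w_k$ contributes $y_k^2$. Since $n_0\ge n/(2K)$, we get $\lambda_{\min}(C)\ge2\eta^2/K=\kappa/K$.

Thus $W\in\mathcal W_\kappa$ always. It suffices to bound the risk averaged over the document signs.

**Choice of scales.** Define $s_0\ge1$ by $s_0^{1-q}=s^{1-q}/5$, and put $x_0=s_0/m$. Every exponent of $x$ in (5) is at most $1-q$, so $\phi_q(x_0)\ge\phi_q(s/m)/5$.

For $t\ge1$ let
$$h=\max\{1,t/K\},\qquad \varphi=\min\big\{t^{1-1/q},\ (t\,h^{1-1/q}x_0)^{1/2}\big\}.$$
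If $q=0$ or $x_0\ge1$, take $t=1$ and read all powers of $t$ and $h$ as $1$. Then $\varphi=\min\{1,\sqrt{x_0}\}$. Otherwise put $t_1=x_0^{-q/(2-q)}$ and distinguish three cases.

- If $t_1\le K$, take $t=t_1$. Both terms in $\varphi$ equal $x_0^{(1-q)/(2-q)}$.
- If $t_1>K$ and $q\le1/2$, take $t=K$. Since $K^{1-1/q}\ge t_1^{1-1/q}=\sqrt{t_1x_0}$, we get $\varphi=\sqrt{Kx_0}$.
- If $t_1>K$ and $q>1/2$, take $t=(K^{1/q-1}x_0)^{-q}$, which exceeds $K$. Both terms in $\varphi$ equal $(K^{1/q-1}x_0)^{1-q}$.

In all cases, $\phi_q(x_0)\le\varphi\le1$ and $t\le\max\{1,1/x_0\}$.

**Choice of hypotheses.** Set
$$T=2\lceil ts_0/2\rceil,\qquad H=2\lceil hs_0/2\rceil,\qquad a=\frac{h^{-1/q}}{8s_0},\qquad b=\frac{\varphi}{8ts_0}.$$
Then $ts_0\le T\le2ts_0$, $hs_0\le H\le2hs_0$ and $H\le T\le KH$. Also $K+T\le p$.

Select $T$ non-anchor words, and give each of them probability $b$ in every topic. In topic $k$, add $a$ to the words numbered $(k-1)H+1,\dots,kH$ modulo $T$. Put the remaining mass, at least $1/2$, on the anchor word. This defines $A^0$.

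Each selected word receives $a$ in at least $\lfloor KH/T\rfloor\ge KH/(2T)$ topics. For every topic pair, the vector $\mu=A^0\bar w$ therefore satisfies

$$\mu_j\ge\frac{Ha}{4T}\ge\frac{h^{1-1/q}}{64\,ts_0}\ge mb^2\qquad\text{for all selected words } j. \tag{14}$$

Group the selected words into $T/2$ pairs. For each word pair $(j,j')$ and each topic pair $(k,k')$, take
$$D=\frac b{100}(e_j-e_{j'})(e_k-e_{k'})^\top .$$
Every resulting $A^\sigma$ is a word-topic matrix. It lies in $\mathcal A_q(s)$, because
$$\sum_j(A^\sigma_{jk})^q\le1+Ha^q+T(2b)^q\le5s_0^{1-q}=s^{1-q}.$$

**Divergence.** All perturbations annihilate each $\bar w$, the vector $\mathbf 1$, and $w_k$ for an unpaired $k$. Changing one sign of $\sigma$ therefore affects only the $n_0$ couples of the corresponding topic pair.

The word sequence of such a couple has law $\mathbb Q_\psi$, where
$$\psi_j=\eta\,(A^\sigma_{jk}-A^\sigma_{jk'})/\mu_j$$
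on the support of $\mu$. Since $A^\sigma_{jk}+A^\sigma_{jk'}\le4\mu_j$, we may take $\beta=4\eta\le1/2$. By (14), the sign change gives
$$\|\psi-\psi'\|_{L_2(\mu)}^2\le\frac{2\eta^2(4b/100)^2}{mb^2}=\frac{16\kappa}{10^4m}.$$
Lemma 8 now yields
$$\mathrm{KL}\le\frac nK\cdot36N\min\{1,8N\kappa\}\cdot\frac{16\kappa}{10^4m}\le0.4608 .$$
By Lemma 7, the risk is at least $\lfloor K/2\rfloor Tb/100\gtrsim K\varphi\gtrsim K\phi_q(s/m)$. ∎

### A.4 Proof of Theorem 3

Take $\lfloor n/K\rfloor$ documents equal to $\frac12e_k+\frac1{2K}\mathbf 1$ for each $k$, and let the rest equal $\mathbf 1/K$. Then $\pi_k=1/K$, $\lambda_{\min}(C)\ge1/(8K)$, and all entries of $W$ are at least $1/(2K)$. Put
$$H=4\lceil\sqrt K\rceil\le8\sqrt K,\qquad a=\frac1{4H},\qquad b=\sqrt{\frac{a\log H}{16nN}} .$$
Since $nN\ge4K^3\ge K^2H(\log H)/4$, we have $b\le a/K$.

Form $K$ disjoint groups of $H$ non-anchor words. Give each word of group $l$ probability $a$ in topic $l$. For $\sigma\in[H]^{K\times K}$ and every $(l,k)$, add $b$ to the probability, in topic $k$, of word number $\sigma_{lk}$ of group $l$. Put the remaining mass $3/4-Kb$ on the anchor words. This defines $A^\sigma\in\mathcal A_*$.

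**The functional is small.** Let $m=nN/K$ and $P\in\mathcal P_r$. The anchor entries contribute at most $K/\sqrt m$ to (3). The $KH$ entries that received $a$ contribute at most $KH\sqrt{2a/m}$.

Every other nonzero entry corresponds to its own pair $(l,k)$, and at this entry $(A^\sigma P)_{jk}\le a(P_{lk}+1/K)$. Since $\sum_l\sqrt{P_{lk}+1/K}\le\sqrt{2K}$, these entries contribute at most $K\sqrt{2Ka/m}$. Altogether,

$$\Psi_r(A^\sigma,m)\lesssim K^2\sqrt{a/(nN)}\qquad\text{for every }\sigma. \tag{15}$$

**The risk is large.** Draw $\sigma$ uniformly, and condition on all coordinates except $\sigma_{lk}$. Every word in a group has probability at least $a/(2K)$ in every document. Any two of the $H$ remaining laws therefore satisfy
$$\mathrm{KL}\le N\sum_i\frac{2b^2W_{ki}^2}{a/(2K)}\le\frac{4nNb^2}a=\frac{\log H}4 .$$
By Fano's inequality, every estimator of $\sigma_{lk}$ errs with probability at least $3/4-\log2/\log H\ge1/4$.

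The $H$ candidates for column $k$ on group $l$ are at mutual $\ell_1$ distance $2b$. Applying Fano's bound to the candidate nearest to $\widehat A$ shows that the expected loss on these entries is at least $b/4$. Summing over $(l,k)$, the Bayes risk is at least
$$\frac{K^2b}4=\frac{K^2}{16}\sqrt{\frac{a\log H}{nN}}.$$
Since $\log H\ge\Lambda/2$, comparison with (15) proves the theorem. ∎

### A.5 Proofs of Section 4

Assumption 2 implies $Kr\lambda\ge1$. Condition (10) implies $\Lambda\le\log(nN)$ and $m\delta\ge1$. Put
$$\nu=nN'\ge nN/5,\qquad u_t=\Delta^{-1}z_t,\qquad g_t=\Delta\omega_t,\qquad Q_{lk}=\sum_tW_{l,i(t)}\,g_{tk}^2 .$$
The tokens are independent. For a token in document $i$,

$$\mathbb Eu_t=W_i,\qquad \|u_t\|_1\le1/\delta,\qquad \mathbb Eu_tu_t^\top=\mathrm{diag}\big((W_{li}/\delta_l)_{l\le K}\big). \tag{16}$$

The next two lemmas are proved in Section A.6.

**Lemma 9.** *Under the conditions of Theorem 4, there are events $\mathcal E\subset\mathcal E_0$ with $\mathbb P(\mathcal E)\ge1-1/(nN)$, and a random variable $\Gamma\ge1$ with $\mathbb E\Gamma\lesssim1$. Both $\mathcal E_0$ and $\Gamma$ depend only on the first two blocks, and the following statements hold.*

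*(a) On $\mathcal E_0$, the matrix $\widehat G$ is invertible and, for all $t$ and $k$,*
$$\|g_t\|\le\frac8{\nu\lambda},\qquad \frac12\le\sum_tg_{tk}\le\frac32,\qquad \sum_tg_{tk}^2\lesssim\frac\Gamma m .$$
*Moreover, there is $P\in\mathcal P_r$ with $Q_{lk}\lesssim\Gamma P_{lk}/m$ for all $l,k$.*

*(b) On $\mathcal E$, with either threshold, every $F_j$ has Lipschitz constant at most $1/2$ in the norm $b\mapsto\|\Delta b\|_1$.*

**Lemma 10.** *Let $\zeta_t$ be independent and centred, with $|\zeta_t|\le M$. Put*
$$\xi=\sum_t\zeta_t,\qquad v=\mathbb E\xi^2,\qquad \tau=3\Big(\Lambda\sum_t\zeta_t^2\Big)^{1/2}+9\Lambda M.$$
*Then $\mathbb E(\xi-\tau)_+\le K^{-1}\min\{\sqrt v,v/M\}$.*

#### A common reduction

On $\mathcal E$, the contraction property gives
$$\|\Delta(\widehat B_{j\cdot}-B_{j\cdot})\|_1\le2\|\Delta(F_j(B_{j\cdot})-B_{j\cdot})\|_1 .$$
Normalization costs at most a factor of two:
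$$\|\widehat A_{\cdot k}-A_{\cdot k}\|_1\le2\|\delta_k\widehat B_{\cdot k}-A_{\cdot k}\|_1 .$$
Define
$$\xi_{jk}=\sum_tg_{tk}(y_{jt}-u_t^\top A_{j\cdot}),\qquad \bar\tau_{jk}=\delta_k\tau_{jk}(B_{j\cdot}).$$
Let $\mathbb E_3$ denote expectation given the first two blocks. Since the loss never exceeds $2K$,

$$\mathbb E\|\widehat A-A\|_1\le4\,\mathbb E\Big[1_{\mathcal E_0}\sum_{j,k}\mathbb E_3\big|(A_{jk}+\xi_{jk}-\bar\tau_{jk})_+-A_{jk}\big|\Big]+\frac{2K}{nN}. \tag{17}$$

By (12) and (5), the last term is dominated by each bound that we prove below.

The residuals $y_{jt}-u_t^\top A_{j\cdot}$ are independent over $t$, centred, and bounded in absolute value by $\rho_j$. By (16), their second moments are at most
$$\sum_lW_{l,i(t)}A_{jl}(1+A_{jl}/\delta_l).$$
Hence, on $\mathcal E_0$,

$$v_{jk}:=\mathbb E_3\xi_{jk}^2\le2\rho_j(AQ)_{jk}\lesssim\Gamma\rho_j(AP)_{jk}/m. \tag{18}$$

#### Proof of Theorem 4

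Work on $\mathcal E_0$. The threshold $\bar\tau_{jk}$ has the form in Lemma 10, with
$$M_{jk}=\rho_j\max_t|g_{tk}|+\frac{\sum_tg_{tk}^2}{\sum_tg_{tk}}\lesssim\frac{\Gamma\rho_j}m .$$
For $a,\tau\ge0$ and any real $\xi$,

$$|(a+\xi-\tau)_+-a|\le\min\{a,\tau+|\xi|\}+(\xi-\tau)_+ . \tag{19}$$

By Jensen's inequality, the first term has conditional mean at most
$$\min\{A_{jk},\ 4\sqrt{\Lambda v_{jk}}+9\Lambda M_{jk}\}.$$
Use (18) and $\min\{a,x\}\le\min\{a,\sqrt{ax}\}$. This mean is then at most a constant times
$$\sqrt\Gamma\Big[\min\Big\{A_{jk},\sqrt{\Lambda\rho_j(AP)_{jk}/m}\Big\}+\min\Big\{A_{jk},\sqrt{\Lambda\rho_jA_{jk}/m}\Big\}\Big].$$
Since $P$ and $I$ belong to $\mathcal P_r$, the sum over $j,k$ is $\lesssim\sqrt\Gamma\,\Psi_r^\rho(A,m/\Lambda)$.

For the second term in (19), put $\alpha_j=\max_kA_{jk}$. By (18), $v_{jk}\le2\rho_j\alpha_j\sum_tg_{tk}^2$. Therefore $v_{jk}/M_{jk}\le3\rho_j\alpha_j$, and Lemma 10 gives
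$$\sum_k\mathbb E_3(\xi_{jk}-\bar\tau_{jk})_+\lesssim\sqrt\Gamma\min\{\rho_j\alpha_j,\sqrt{\rho_j\alpha_j/m}\}=\sqrt\Gamma\min\{\alpha_j,\sqrt{\rho_j\alpha_j/m}\}.$$
The equality is immediate if $\rho_j=1$. If $\rho_j>1$, then $\rho_j\le\alpha_j/\delta$, so the square root is at most $\alpha_j/\sqrt{m\delta}\le\alpha_j$.

Taking $P=I$ shows that the sum over $j$ is $\lesssim\sqrt\Gamma\,\Psi_r^\rho(A,m)$. Insert both bounds into (17) and use $\mathbb E\sqrt\Gamma\lesssim1$. ∎

#### Proof of Theorem 5

Put $x=s/m$. The claim is trivial if $\phi_q(x)=1$. Otherwise, for $\beta=1$ or $\beta=\bar q$,
$$\phi_q(x)=(x^\beta K^{1-\beta})^{(1-q)/(2\beta-q)}.$$
With $y=s\theta$, this means $y^{1-q}=\phi_q(x)$ and $y^{2\beta-q}=x^\beta K^{1-\beta}$.

On $\mathcal E_0$ we have $\theta/2\le\bar\tau_{jk}\le3\theta/2$. Considering $|\xi|\le\tau$ and $|\xi|>\tau$ separately gives
$$|(a+\xi-\tau)_+-a|\le\min\{a,2\tau\}+2|\xi|\,1\{|\xi|>\tau\}.$$
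Since $1/2\le\beta\le1$, the $(j,k)$ term in (17) is at most a constant times
$$A_{jk}^q\theta^{1-q}+\theta^{1-2\beta}v_{jk}^\beta .$$

Because $q\le\beta\le1$, Hölder's inequality gives $\sum_jA_{jl}^\beta\le s^{1-\beta}$. Hence
$$\sum_j(AP)_{jk}^\beta\le\sum_lP_{lk}^\beta\sum_jA_{jl}^\beta\le(Ks)^{1-\beta}.$$
By (18), the sum over $j$ in (17) is therefore at most a constant times
$$y^{1-q}+\Gamma y^{1-2\beta}x^\beta K^{1-\beta}=(1+\Gamma)\phi_q(x).$$
Sum over $k$ and take expectations. ∎

#### Proof of Corollary 6

The lower bounds are Theorems 1, 3 and 2, respectively. For (b) and (c), take $\delta=1/4$, $\lambda=\kappa/K$ and $r=4/\kappa$, with $\kappa=1/32$ in (b). Then (10) holds, $\rho_j\le4$ and $m\asymp m_\kappa$. Theorems 4 and 5 give the upper bounds.

In (a), the estimator may use the centre $A$. Run Algorithm 1 with $\theta=0$, and truncate coordinate $k$ of $F_j$ from above at $3A_{jk}/\delta_k$. Truncation preserves the contraction property.

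Let the true matrix be $A'\in\mathcal N(A)$. Its anchor masses satisfy $\delta\le\delta_k/2\le\delta_k'\le3\delta_k/2$. Thus $A'_{jk}/\delta'_k$ does not exceed the truncation level, and the factors $\rho_j$ of $A'$ are at most $12$.

The argument leading to (17) now applies with $\min\{5A_{jk},|\xi_{jk}|\}$ in place of the absolute error. By (18) and $A'\le3A/2$, its conditional mean is at most a constant times
$$\sqrt\Gamma\min\{A_{jk},\sqrt{(AP)_{jk}/m}\}.$$
Sum over $j,k$ and use $m\asymp nN\lambda$. ∎

### A.6 Lemmas used in the upper bounds

#### Proof of Lemma 9

Put $V_i=\Delta^{-1}Z_i$ and
$$\bar C=\frac1n\sum_iV_iW_i^\top,\qquad \widehat C_h=\frac1\nu\sum_{t\in\mathcal T_h}V_{i(t)}u_t^\top\quad(h=2,3).$$
Then $\widehat G=\nu\Delta\widehat C_2\Delta$ and $g_t=\nu^{-1}\widehat C_2^{-1}V_{i(t)}$.

**The events.** Let $\varepsilon=\lambda/(16\sqrt K)$. Define $\mathcal E_0$ by requiring, for all $i$ and $l$,
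$$\|V_i\|_1\le4,\qquad \|(\bar C-C)e_l\|\le\varepsilon,\qquad \|(\widehat C_2-\bar C)e_l\|\le\varepsilon,\qquad \|(\widehat C_2-\bar C)\mathbf 1\|\le\lambda/4 .$$
Define $\mathcal E$ by requiring in addition, for all $l$,
$$\|(\widehat C_3-\bar C)e_l\|\le\varepsilon,\qquad \sum_tu_{tl}\le2\nu r\lambda .$$

The variable $\|V_i\|_1$ is an average of $N'$ independent variables in $[0,1/\delta]$ with mean one. It never exceeds $4$ if $\delta\ge1/4$. In general, Lemma 11(c) shows that it exceeds $4$ with probability at most $2e^{-cN\delta}$, where $c>0$ is absolute.

The vectors $\nu(\bar C-C)e_l$ and $\nu(\widehat C_h-\bar C)e_l$ are sums of the respective terms
$$(u_t-W_{i(t)})W_{l,i(t)},\quad t\in\mathcal T_1,\qquad\text{and}\qquad V_{i(t)}(u_{tl}-W_{l,i(t)}),\quad t\in\mathcal T_h .$$
For the second sum, condition on a first block with $\max_i\|V_i\|_1\le4$. In each sum the terms are independent and centred, with norms at most $4/\delta$. By (16), their total second moment is at most $16\nu r\lambda/\delta$.

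The same holds for $\nu(\widehat C_2-\bar C)\mathbf 1$, with total second moment at most $16\nu/\delta\le16\nu Kr\lambda/\delta$. Finally, $\sum_tu_{tl}$ has mean at most $\nu r\lambda$ and variance at most $\nu r\lambda/\delta$.

By Lemma 11(c), each of these $4K+1$ inequalities fails with probability at most $2\exp\{-c\nu\delta\lambda/(rK)\}$. A union bound and (10) give $\mathbb P(\mathcal E)\ge1-1/(nN)$.

**Part (a).** On $\mathcal E_0$ we have $\|\widehat C_2-C\|\le2\sqrt K\varepsilon=\lambda/8$. Hence $\|\widehat C_2^{-1}\|\le2/\lambda$ and $\|g_t\|\le8/(\nu\lambda)$. The vector
$$\sum_tg_t-\mathbf 1=\widehat C_2^{-1}(\bar C-\widehat C_2)\mathbf 1$$
has norm at most $1/2$.

Next define
$$\Sigma=\frac1n\sum_i(V_i-W_i)(V_i-W_i)^\top1\{\|V_i\|_1\le4\},\qquad \Gamma=1+\frac{\|\Sigma\|}\lambda\min\Big\{1,\frac{N\delta}r\Big\}.$$
By (16), $\|\mathbb E\Sigma\|\le r\lambda/(N'\delta)$. In the Frobenius norm,
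$$\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le\frac{25}{n^2}\sum_i\mathbb E\|V_i-W_i\|^2\le\frac{25}{\nu\delta}\le\lambda^2 .$$
The last step uses (10) and $Kr\lambda\ge1$. It follows that $\mathbb E\Gamma\le7$.

On $\mathcal E_0$, let $x^\top=e_k^\top\widehat C_2^{-1}$. Then $\|x\|\le2/\lambda$ and
$$x^\top Cx=x_k+x^\top(C-\widehat C_2)x\le3/\lambda .$$
The $k$th column sum of $Q$ is therefore
$$\sum_tg_{tk}^2=\frac1{\nu n}\sum_i(x^\top V_i)^2\le\frac{2x^\top Cx+2x^\top\Sigma x}\nu\le\frac{6+8\|\Sigma\|/\lambda}{\nu\lambda}\lesssim\frac\Gamma m .$$
Its $l$th row sum is
$$\sum_tW_{l,i(t)}\|g_t\|^2\le\frac{64r}{\nu\lambda}\lesssim\frac rm .$$
A sufficiently small constant multiple of $mQ/\Gamma$ thus belongs to $\mathcal P_r$.

**Part (b).** Let $d=\Delta(b-b')$. The positive part is $1$-Lipschitz, so
$$\|\Delta(F_j(b)-F_j(b'))\|_1\le\|(I-\widehat C_2^{-1}\widehat C_3)d\|_1+\sum_k\delta_k|\tau_{jk}(b)-\tau_{jk}(b')| .$$
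On $\mathcal E$, each column of $\widehat C_2^{-1}(\widehat C_2-\widehat C_3)$ has $\ell_1$ norm at most $\sqrt K\cdot(2/\lambda)\cdot2\varepsilon=1/4$. The first term is thus at most $\|d\|_1/4$.

The second term vanishes for threshold (9). For threshold (8), the triangle and Cauchy–Schwarz inequalities bound it by
$$3\sum_l|d_l|\Big(K\Lambda\sum_t\|g_t\|^2u_{tl}^2\Big)^{1/2}+9K\Lambda\cdot\frac8{\nu\lambda}\cdot\frac{\|d\|_1}\delta .$$
On $\mathcal E$ we have $\sum_tu_{tl}^2\le2\nu r\lambda/\delta$. The last display is therefore at most
$$\Big\{3\Big(\frac{128\,rK\Lambda}{\nu\delta\lambda}\Big)^{1/2}+\frac{72K\Lambda}{\nu\delta\lambda}\Big\}\|d\|_1\le\frac{\|d\|_1}4,$$
by (10). None of these bounds depends on $j$. ∎

#### Proof of Lemma 10

By Lemma 11(a), the event $\xi>2\sqrt{\Lambda v}+2\Lambda M/3$ has probability at most $e^{-2\Lambda}$. If $v\le16\Lambda M^2$, this level is at most $9\Lambda M\le\tau$.

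If $v>16\Lambda M^2$, Lemma 11(b) gives $\sum_t\zeta_t^2\ge v/2$ outside an event of probability $e^{-2\Lambda}$. The level is then again at most $\tau$. In both cases, $\mathbb P(\xi>\tau)\le2e^{-2\Lambda}$.

If $v\le M^2$, the second inequality in Lemma 11(a) improves this to
$$\mathbb P(\xi>\tau)\le\mathbb P(\xi>9\Lambda M)\le\Big(\frac{ev}{9M^2}\Big)^{9\Lambda}\le e^{-2\Lambda}\frac v{M^2}.$$
By Cauchy–Schwarz,
$$\mathbb E(\xi-\tau)_+\le\sqrt{v\,\mathbb P(\xi>\tau)}\le\sqrt2\,e^{-\Lambda}\min\{\sqrt v,v/M\}.$$
Finally, $\sqrt2e^{-\Lambda}\le1/K$. ∎

### A.7 Auxiliary inequalities

Parts (a) and (b) below are standard forms of the Bernstein, Bennett and Chernoff inequalities (Boucheron et al., 2013, Chapter 2). Part (c) follows from Pinelis (1994, Theorem 3.4).

**Lemma 11.**

*(a) Let $\xi$ be a sum of independent centred real variables bounded in absolute value by $M$, with variance $v$. For $x>0$,*
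$$\mathbb P(\xi>\sqrt{2vx}+Mx/3)\le e^{-x},\qquad \mathbb P(\xi>x)\le\Big(\frac{ev}{Mx}\Big)^{x/M}.$$

*(b) A sum of independent variables in $[0,M^2]$ with total mean $v$ is below $v/2$ with probability at most $\exp\{-v/(8M^2)\}$.*

*(c) Let $\zeta_t$ be independent centred vectors in a Euclidean space, with $\|\zeta_t\|\le M$ and $\sum_t\mathbb E\|\zeta_t\|^2\le v$. For $x>0$,*
$$\mathbb P\Big(\Big\|\sum_t\zeta_t\Big\|>x\Big)\le2\exp\Big(-\frac{x^2}{2v+2Mx/3}\Big).$$
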